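# A SHORT CONVERGENCE PROOF FOR DUAL-VARIABLE ALGORITHMS FOR SPLIT COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zong, Muangchoo, Kumam and Cho introduced two dual-variable algorithms for consistent split common fixed point problems of averaged mappings in real Hilbert spaces. We give short, self-contained proofs of their weak and strong convergence theorems by writing the primal update as a convex combination. Under the same conditions on the step sizes and viscosity weights, and for a parameter $\lambda\in(0,1]$, the proofs allow any averaging constant $\alpha_1<1/(2-\lambda)$ in place of $\alpha_1\le 1/2$, and any contraction constant $\rho<1$ in place of $\rho<1/\sqrt2$. An example shows that the first algorithm can fail to converge when $\alpha_1>1/(2-\lambda)$.

**Keywords.** Split common fixed point problem; Dual variable; Averaged mapping; Convex combination; Viscosity approximation.

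**2010 Mathematics Subject Classification.** 47H09, 47J25, 47N10.

## 1. INTRODUCTION

The split common fixed point problem (SCFP) goes back to Censor and Segal [6]. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$ and mappings $U:H_1\to H_1$, $T:H_2\to H_2$, it asks for a point of

$$\Gamma=\{x\in F(U): Ax\in F(T)\},\tag{1.1}$$

where $F(\cdot)$ denotes the fixed point set. For metric projections $U$ and $T$, this is the split feasibility problem of Censor and Elfving [5]. Byrne's CQ-algorithm [3] for that problem was extended in [6] to the iteration

$$x_{k+1}=U\big(x_k-\gamma A^*(I-T)Ax_k\big).\tag{1.2}$$

In convex minimization, Loris and Verhoeven [11] and Chen, Huang and Zhang [7] studied a related iteration that carries a dual variable; see [8, 10] for later analyses. Zhao, Zong, Muangchoo, Kumam and Cho [17] adapted it to the SCFP. Their basic step is

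$$y=x-\gamma A^*(I-T)Ax,\qquad \bar v=(I-U)\big(y+(1-\lambda)v\big),\qquad \bar x=y-\lambda\bar v,\tag{1.3}$$

which reduces to (1.2) for $\lambda=1$. They proved weak convergence of this iteration [17, Theorem 3.1] and strong convergence of a viscosity modification [17, Theorem 4.1]. Their proofs estimate the cross terms between the primal and dual variables, and they quote a demiclosedness principle, an Opial-type lemma and a lemma of He and Yang [9] on pairs of recursive inequalities.

The purpose of this paper is to prove both theorems more simply. The main observation is that, with $w=y+(1-\lambda)v$ and $u=y-\lambda v$,

$$y=\lambda w+(1-\lambda)u,\qquad \bar x=\lambda\, Uw+(1-\lambda)u.\tag{1.4}$$

Thus the step splits $y$ into two points, applies $U$ to one of them, and averages again. This shortens the argument in three places.

- The basic estimate follows from convexity of $\|\cdot\|^2$, with no cross terms between the primal and dual variables.
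- We pass to weak limits at $w$, where $(I-U)w$ is the dual variable itself. No estimate of $\|x-Ux\|$ is needed.
- A suitable weight on the dual variable makes a single step control both $v$ and $\bar v$. Strong convergence then follows from one recursion, with no auxiliary lemma on sequences and no distinction of cases for the parameters.

We have not seen (1.4) used for this algorithm before. The remaining ideas are known. The resulting estimate is a weakened form of [17, (3.9)], and weighted primal-dual norms already occur in [7, 17]. Lemma 2.1 is standard [2, 4], and the proof of Theorem 3.1 ends with Opial's argument [14]. The last step of the proof of Theorem 4.1 is the argument behind Xu's lemma [16]. Keeping the residual inside the perturbation term of that recursion is also a known device; compare Wang and Xu [15], and see [1, 12] for other treatments of such schemes. We prove all of these steps below.

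The paper is arranged as follows. Section 2 contains two lemmas on averaged mappings. Sections 3 and 4 treat weak and strong convergence, respectively. Section 5 shows that the bound on the averaging constant in the weak convergence theorem cannot be increased.

## 2. PRELIMINARIES

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Besides elementary Hilbert space theory, we use only weak sequential compactness of closed balls and, to define the limit in Section 4, Banach's contraction principle. In a real Hilbert space $H$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\qquad(0\le t\le1).\tag{2.1}$$

**Definition 2.1.** Let $\alpha\in(0,1)$ and $\rho\in[0,1)$. A mapping $R:H\to H$ is *$\alpha$-averaged* if $R=(1-\alpha)I+\alpha S$ for some nonexpansive (that is, $1$-Lipschitz) mapping $S$. A *$\rho$-contraction* is a $\rho$-Lipschitz mapping.

**Lemma 2.1.** *Let $R:H\to H$ be $\alpha$-averaged and let $D=I-R$.*

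(a) *If $L$ is a bounded linear operator from a real Hilbert space into $H$, $Lp\in F(R)$ and $\gamma\ge0$, then for every $x$,*
$$\|x-\gamma L^*DLx-p\|^2\le\|x-p\|^2-\gamma\Big(\frac1\alpha-\gamma\|L\|^2\Big)\|DLx\|^2 .$$

(b) *If $x_k\rightharpoonup p$ and $Dx_k\to0$, then $p\in F(R)$.*

(c) *$F(R)$ is closed and convex.*

*Proof.* Since $S=I-D/\alpha$, expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives

$$\|Dx-Dy\|^2\le2\alpha\langle Dx-Dy,\,x-y\rangle.\tag{2.2}$$

For (a), expand the square and use $2\langle DLx,Lx-Lp\rangle\ge\|DLx\|^2/\alpha$ and $\|L^*\|=\|L\|$. For (b), take $x=x_k$ and $y=p$ in (2.2). The left side tends to $\|Dp\|^2$ and the right side to $0$. For (c), note that $p\in F(R)$ if and only if $\|Dx\|^2\le2\alpha\langle Dx,x-p\rangle$ for all $x$ (for the converse, take $x=p$). Each of these inequalities defines a closed convex set of points $p$. $\square$

The next lemma is the core of the paper.

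**Lemma 2.2.** *Let $U:H\to H$ be $\alpha$-averaged, $p\in F(U)$ and $0<\lambda\le1$. For $y,v\in H$, put $\bar v=(I-U)(y+(1-\lambda)v)$ and $\bar x=y-\lambda\bar v$. Then*

$$\|\bar x-p\|^2+\lambda\Big(\frac1\alpha-1\Big)\|\bar v\|^2\le\|y-p\|^2+\lambda(1-\lambda)\|v\|^2 .$$

*Proof.* Let $w=y+(1-\lambda)v$ and $u=y-\lambda v$. Then $w-u=v$ and $y=\lambda w+(1-\lambda)u$, so $\bar x=y-\lambda(w-Uw)=\lambda Uw+(1-\lambda)u$. Convexity, Lemma 2.1(a) with $L=I$ and $\gamma=1$, and (2.1) give, in turn,

$$\begin{aligned}
\|\bar x-p\|^2&\le\lambda\|Uw-p\|^2+(1-\lambda)\|u-p\|^2\\
&\le\lambda\|w-p\|^2+(1-\lambda)\|u-p\|^2-\lambda\big(\tfrac1\alpha-1\big)\|\bar v\|^2\\
&=\|y-p\|^2+\lambda(1-\lambda)\|v\|^2-\lambda\big(\tfrac1\alpha-1\big)\|\bar v\|^2 .\qquad\square
\end{aligned}$$

## 3. WEAK CONVERGENCE THEOREMS

In Sections 3 and 4 we use the following conditions, with $1/0=+\infty$.

- **(C1)** $U$ is $\alpha_1$-averaged, $T$ is $\alpha_2$-averaged, and $\Gamma\neq\emptyset$.
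- **(C2)** $0<\lambda\le1$ and $\alpha_1<\dfrac1{2-\lambda}$. The last inequality always holds if $\alpha_1\le\frac12$.
- **(C3)** $0<\liminf_k\gamma_k\le\limsup_k\gamma_k<\dfrac1{\alpha_2\|A\|^2}$.

Put
$$a=\lambda(1-\lambda),\qquad b=\lambda\Big(\frac1{\alpha_1}-1\Big).$$
By (C2), $0\le a<b$. Starting points are arbitrary, so we may discard finitely many steps. By (C3), we may therefore assume that $\{\gamma_k\}$ is positive and bounded, and that for some $c>0$,
$$\gamma_k\Big(\frac1{\alpha_2}-\gamma_k\|A\|^2\Big)\ge c\quad\text{for all }k.$$

**Theorem 3.1.** *Assume (C1)–(C3). Let $x_0,v_0\in H_1$ and, for $k\ge0$,*

$$\begin{cases}
y_k=x_k-\gamma_kA^*(I-T)Ax_k,\\
v_{k+1}=(I-U)(y_k+(1-\lambda)v_k),\\
x_{k+1}=y_k-\lambda v_{k+1}.
\end{cases}\tag{3.1}$$

*Then $v_k\to0$ and $x_k\rightharpoonup x^*$ for some $x^*\in\Gamma$. In particular, $(v_k,x_k)\rightharpoonup(0,x^*)$.*

*Proof.* Put $e_k=(I-T)Ax_k$ and let $p\in\Gamma$. By Lemma 2.2, followed by Lemma 2.1(a) for $R=T$ and $L=A$,

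$$\|x_{k+1}-p\|^2+b\|v_{k+1}\|^2\le\|x_k-p\|^2+a\|v_k\|^2-c\|e_k\|^2.\tag{3.2}$$

So the nonnegative quantity $\|x_k-p\|^2+a\|v_k\|^2$ decreases by at least $(b-a)\|v_{k+1}\|^2+c\|e_k\|^2$ at step $k$. Hence $v_k\to0$, $e_k\to0$, and $\|x_k-p\|$ converges. In particular, $\{x_k\}$ is bounded.

Next, suppose that $x_k\rightharpoonup q$ along a subsequence. Along it, $w_k:=x_k-\gamma_kA^*e_k+(1-\lambda)v_k\rightharpoonup q$ and $Ax_k\rightharpoonup Aq$. Since $(I-U)w_k=v_{k+1}\to0$ and $(I-T)Ax_k=e_k\to0$, Lemma 2.1(b) gives $q\in\Gamma$.

Finally, let $p$ and $q$ be weak cluster points of $\{x_k\}$. Both lie in $\Gamma$, so $\|x_k-q\|^2-\|x_k-p\|^2$ converges, and hence so does $\langle x_k,p-q\rangle$. Its limit equals both $\langle p,p-q\rangle$ and $\langle q,p-q\rangle$, so $p=q$. A bounded sequence with only one weak cluster point converges weakly to it. $\square$

**Remark 3.1.** The case $\alpha_1\le\frac12$ is [17, Theorem 3.1]. It includes firmly nonexpansive $U$ and $T$, for which $\alpha_1=\alpha_2=\frac12$. For $\lambda=1$, condition (C2) places no restriction on the averaged mapping $U$, and we recover the known convergence of (1.2).

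## 4. STRONG CONVERGENCE THEOREMS

We now combine the step (1.3) with Moudafi's viscosity method [13], as in [17]. Let $f:H_1\to H_1$ be a $\rho$-contraction. Under (C1), the set $\Gamma$ is closed and convex by Lemma 2.1(c), so the metric projection $P_\Gamma$ exists and the contraction $P_\Gamma f$ has a unique fixed point $x^*$. Equivalently, $x^*$ is the unique point of $\Gamma$ such that

$$\langle(I-f)x^*,\,p-x^*\rangle\ge0\qquad\text{for all }p\in\Gamma.\tag{4.1}$$

**Theorem 4.1.** *Assume (C1)–(C3). Let $f$ be a $\rho$-contraction with $0\le\rho<1$, and let $\{\beta_k\}\subset[0,1]$ satisfy $\beta_k\to0$ and $\sum_k\beta_k=\infty$. Let $x_0,v_0\in H_1$ and, for $k\ge0$,*

$$\begin{cases}
y_k=x_k-\gamma_kA^*(I-T)Ax_k,\\
\bar v_k=(I-U)(y_k+(1-\lambda)v_k),\\
\bar x_k=y_k-\lambda\bar v_k,\\
v_{k+1}=\beta_kf(v_k)+(1-\beta_k)\bar v_k,\\
x_{k+1}=\beta_kf(x_k)+(1-\beta_k)\bar x_k.
\end{cases}\tag{4.2}$$

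*Then $(v_k,x_k)\to(0,x^*)$, where $x^*\in\Gamma$ is the solution of (4.1).*

*Proof.* Give $H_1\times H_1$ the Hilbert norm $\|(v,x)\|^2=\frac{a+b}2\|v\|^2+\|x\|^2$. For this norm, $\Phi(v,x)=(f(v),f(x))$ is a $\rho$-contraction. Put
$$z_k=(v_k,x_k),\quad \bar z_k=(\bar v_k,\bar x_k),\quad z^*=(0,x^*),\quad d_k=\|z_k-z^*\|,\quad e_k=(I-T)Ax_k.$$
Inequality (3.2) holds with $\bar x_k,\bar v_k,x^*$ in place of $x_{k+1},v_{k+1},p$, by the same two lemmas. Decreasing $c$ so that $c\le(b-a)/2$, we obtain

$$\|\bar z_k-z^*\|^2\le d_k^2-c\,r_k,\qquad\text{where } r_k=\|v_k\|^2+\|\bar v_k\|^2+\|e_k\|^2.\tag{4.3}$$

First, we derive a recursion for $d_k$. Let $\sigma=1-\rho$ and $g=\Phi z^*-z^*$. By (4.2),
$$z_{k+1}-z^*=h_k+\beta_kg,\qquad h_k=\beta_k(\Phi z_k-\Phi z^*)+(1-\beta_k)(\bar z_k-z^*).$$
Thus $d_{k+1}\le(1-\sigma\beta_k)d_k+\beta_k\|g\|\le\max\{d_k,\|g\|/\sigma\}$, so $\{z_k\}$, $\{\bar z_k\}$ and $\{\Phi z_k\}$ are bounded. Also $d_{k+1}^2\le\|h_k\|^2+2\beta_k\langle g,z_{k+1}-z^*\rangle$. Bounding $\|h_k\|^2$ by convexity, (4.3) and $\rho^2\le\rho$, we get

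$$d_{k+1}^2\le(1-\sigma\beta_k)d_k^2+t_k,\qquad t_k=2\beta_k\langle g,z_{k+1}-z^*\rangle-c(1-\beta_k)r_k.\tag{4.4}$$

Next, fix $\varepsilon>0$. We claim that $t_k\le\varepsilon\sigma\beta_k$ for all large $k$. Otherwise $t_k>\varepsilon\sigma\beta_k$ along a subsequence, on which we may also assume that $x_k\rightharpoonup q$. Along this subsequence,
$$2\langle g,z_{k+1}-z^*\rangle>\varepsilon\sigma\qquad\text{and}\qquad c(1-\beta_k)r_k<2\beta_k\langle g,z_{k+1}-z^*\rangle\to0 .$$
Hence $v_k$, $\bar v_k$ and $e_k$ tend to $0$, so $y_k+(1-\lambda)v_k\rightharpoonup q$ and $\bar z_k\rightharpoonup(0,q)$. Lemma 2.1(b), applied to $U$ at $y_k+(1-\lambda)v_k$ and to $T$ at $Ax_k$, gives $q\in\Gamma$. Since $z_{k+1}-\bar z_k=\beta_k(\Phi z_k-\bar z_k)\to0$, we also have $z_{k+1}\rightharpoonup(0,q)$. Therefore
$$\varepsilon\sigma\le2\langle g,(0,q-x^*)\rangle=2\langle f(x^*)-x^*,\,q-x^*\rangle,$$
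which contradicts (4.1).

Finally, the claim and (4.4) give $d_{k+1}^2-\varepsilon\le(1-\sigma\beta_k)(d_k^2-\varepsilon)$ for all $k$ from some $N$ on. Hence
$$d_k^2-\varepsilon\le d_N^2\prod_{j=N}^{k-1}(1-\sigma\beta_j)\to0,$$
because $\sum_j\beta_j=\infty$. As $\varepsilon$ was arbitrary, $d_k\to0$. $\square$

**Remark 4.1.** Theorem 4.1 contains [17, Theorem 4.1], which assumes $\rho<1/\sqrt2$, $\alpha_1\le\frac12$ and $(\lambda,\alpha_1)\neq(1,\frac12)$. The excluded pair is covered here because the weight $(a+b)/2$ lies strictly between $a$ and $b$, so that both $v_k$ and $\bar v_k$ appear in $r_k$. Taking $\lambda=1$ also recovers [17, Corollary 4.2].

Recall that $R$ is *directed* if $F(R)\ne\emptyset$ and $\langle x-q,Rx-q\rangle\ge\|Rx-q\|^2$ for all $x$ and all $q\in F(R)$. The mapping $I-R$ is *demiclosed at the origin* if the implication in Lemma 2.1(b) holds. The following result contains [17, Remark 3.1 and Corollary 4.1].

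**Corollary 4.1.** *Theorems 3.1 and 4.1 remain true, with $\alpha_1=\alpha_2=\frac12$, if (C1) is replaced by the assumption that $U$ and $T$ are directed, $I-U$ and $I-T$ are demiclosed at the origin, and $\Gamma\ne\emptyset$.*

*Proof.* Averagedness was used only through Lemma 2.1. Parts (a) and (c) need (2.2) only for $y\in F(R)$, and for $\alpha=\frac12$ this is the defining inequality of a directed mapping. Part (b) now holds by assumption. $\square$

## 5. AN EXAMPLE

We show that the constant $1/(2-\lambda)$ in Theorem 3.1 cannot be increased. The endpoint $\alpha_1=1/(2-\lambda)$ is not considered here.

**Example 5.1.** Let $0<\lambda<1$ and $1/(2-\lambda)<\alpha_1<1$. Take $H_1=H_2=\mathbb C$, regarded as a real Hilbert space, and $A=T=I$, so that $y_k=x_k$. Choose $\zeta$ with
$$|\zeta|=1,\qquad \operatorname{Re}\zeta=\frac{1/\alpha_1-\lambda}{2(1-\lambda)}\in\Big(\frac12,1\Big),$$
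and define
$$\tau=\frac{1-\lambda}{\zeta}-\frac{\lambda}{\zeta-1},\qquad Ux=x-\frac x\tau .$$
Since $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, we have $\operatorname{Re}(\alpha_1\tau)=\frac12$, and so $|1-1/(\alpha_1\tau)|=1$. Hence $U$ is $\alpha_1$-averaged, and $\Gamma=\{0\}$. The sequences
$$v_k=\zeta^k,\qquad x_k=-\frac{\lambda\zeta^{k+1}}{\zeta-1}$$
satisfy $x_k+(1-\lambda)v_k=\tau v_{k+1}$ and $x_{k+1}=x_k-\lambda v_{k+1}$, so they are generated by (3.1). However, $|x_{k+1}-x_k|=\lambda$ for every $k$, and $\{x_k\}$ does not converge.
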